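\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\allowdisplaybreaks[3]

\newtheorem{Def}{Definition}
\newtheorem{Asu}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\mathsf H}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{The Memory Needed to Hold a Mode Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many bits an agent must store once a network has agreed on the mode of its attributes. We consider algorithms that are plug-and-play in the strong sense of reaching a correct equilibrium from every initial state. Let $N$ be the number of agents, $f$ the frequency of the mode, $H$ the entropy of the attributes, and $\Phi=(N/f)(\log_2 2N-H)$. One synchronous algorithm is given, for connected networks with identifiers and a known size bound, which after a local initialization settles in polynomial time with $O(\Phi)$ bits per agent. Conversely, for every algorithm in the class and every list of frequencies, some assignment of attributes to a path with these frequencies forces a constant times $\Phi$ bits at some agent. Both bounds hold up to an additive term logarithmic in the size bound and in the number of possible attributes. In this sense a single algorithm is order-optimal for all frequency lists at once. The lower bound also limits the number of state variables of continuous-time protocols whose equilibria tolerate measurement errors.
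\end{abstract}

\begin{IEEEkeywords}
Consensus, Mode computing, Plug-and-play, Self-stabilization, Instance optimality
\end{IEEEkeywords}

\section{Introduction}

In the mode consensus problem, each of $N$ agents has an attribute from a finite set $\Omega$, and all agents are to learn the most frequent one. Unlike the usual protocols for the average or the median, protocols for the mode keep many variables at each agent. Huang, Shim, Yu and Anderson \cite{huang} showed that this number can be made to depend on the frequency $f$ of the mode. With $K=\lceil N/f\rceil$, their three algorithms use $|\Omega|$ state variables, $2K+1$ if $K$ is known, and $K(K+1)+1$ if it is learned. The first two are plug-and-play. This raises the question studied here. Is $N/f$ the true measure of the difficulty of an instance, or could an algorithm exploit the other frequencies, for example a mode that is far ahead of all its rivals?

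There is reason to expect that it could. Ref.~\cite{kuhn} gives a Monte Carlo algorithm whose running time, apart from the diameter and a logarithmic factor, is $F_2/f^2$, where $F_2$ is the sum of the squared frequencies. This ratio can be bounded while $N/f=\sqrt N$. That algorithm, like the voting automata of \cite{benezit}, starts from a prescribed state. Ref.~\cite{dashti} treats open networks by estimating every frequency. The deterministic summary of Misra and Gries \cite{misra}, which can be merged along a spanning tree \cite{agarwal}, stores $O(K)$ names and counters. Wang \cite{wang} proved that summary optimal for deterministic one-pass streaming. His main result is that approximating $k$ frequencies within $N/(3(k-1))$ takes order $k\log(N/k)$ bits. It does not cover network equilibria, in which the state at each position may depend on the entire input. Equilibria are instead local certificates \cite{dolev,korman,blin}, and we are not aware of tight bounds on such certificates for the mode.

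In this paper, we answer the question for algorithms that reach an equilibrium from every initial state. Let $\mathcal F(a)$ be the frequency of $a$. Up to constant factors and an additive logarithmic term, the number of bits per agent at equilibrium is
\begin{equation}\label{eq:Phi}
\Phi=\frac1f\sum_{a:\,\mathcal F(a)>0}\mathcal F(a)\log_2\big(2\mathcal F(a)\big).
\end{equation}
This holds for each list of frequencies separately, the worst case being taken over the graph and over the names and positions of the attributes. (Compare the order-oblivious instance optimality of \cite{afshani}.) The upper bound is attained, after a local initialization, by one algorithm that has no prior knowledge of the frequencies. It has no term of order $K\log|\Omega|$, and it is as small as $O(K)$ bits on some instances with large $K$. The lower bound shows that the lead of the mode helps only through the logarithm in \eqref{eq:Phi}. Its proof extends Wang's bound, with an unspecified constant in the exponent, to nondeterministic programs, unequal frequencies and arbitrary approximation ratios.

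Section~\ref{sec:prel} fixes the model. The algorithm is given in Section~\ref{sec:alg} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:ex} contains examples and Section~\ref{sec:con} concludes. The main analytic lemma is proved in the Appendix.

\section{Notation and Preliminaries}\label{sec:prel}

We write $\log$ for $\log_2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Underlying network}

The agents form a set $\mathcal V\subseteq\{1,\dots,\bar N\}$ of size $N$. Agent $i$ has the attribute $a_i\in\Omega=\{1,\dots,|\Omega|\}$ and the neighbor set $\mathcal N_i$.

\begin{Asu}\label{asu}
The graph is undirected and connected. Each agent knows its identifier $i$ and the numbers $\bar N,|\Omega|\ge2$.
\end{Asu}

Put $B=\log(\bar N|\Omega|)$, which is the length of one identifier and one attribute. The state $x_i$ belongs to a set $\mathcal K$ of finite binary strings. It evolves in synchronous rounds according to
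\begin{equation}\label{eq:dyn}
x_i(t+1)=\varphi_i\big(a_i,x_i(t),\{(j,x_j(t))\}_{j\in\mathcal N_i}\big)\in\mathcal K .
\end{equation}
The output of agent $i$ is a function of $i$, $a_i$ and $x_i$. An \emph{equilibrium} is a fixed point of \eqref{eq:dyn}. Its \emph{size} is the largest length of a state in it.

\subsection{Frequency profile}

The \emph{profile} of an assignment of attributes is the multiset of its nonzero frequencies. A \emph{mode} is any attribute with the largest frequency $f$. The quantity \eqref{eq:Phi} depends only on the profile. If $H$ is the entropy in bits of the distribution $\mathcal F/N$, then
\[
\Phi=\frac Nf(\log 2N-H),\qquad \frac Nf\le\Phi\le\frac Nf\log 2f .
\]

\subsection{Plug-and-play}

\begin{Def}\label{def:settle}
An algorithm is \emph{settling} if, for every network satisfying Assumption~\ref{asu}, every assignment and every initial state in $\mathcal K^N$, it reaches in finite time an equilibrium at which all agents output the same mode.
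\end{Def}

A settling algorithm recovers from any change of agents, edges or attributes that leaves the graph connected, provided the next change waits for a dwell time. The definition is a discrete counterpart of the mechanism in \cite{huang}, where the state returns to the set of admissible initial conditions. In distributed computing it is called silent self-stabilization \cite{dolev}.

\begin{Rem}
Both requirements matter for the lower bound. An algorithm that may keep moving can count the attributes one after another, forever, with $O(B)$ bits. An algorithm that may trust its initial state can do this once and stop. Thus $\Phi$ measures the cost of holding the mode in an equilibrium that cannot be wrong.
\end{Rem}

\section{Mode consensus algorithm with small memory}\label{sec:alg}

Each agent of the algorithm has a timer. An agent is \emph{locally initialized} if its timer starts at the maximal value. An agent sets its timer in this way when it joins the network, or when its attribute or its neighbor set changes. These are local actions of the kind permitted in \cite{huang}.

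\begin{Thm}\label{thm:upper}
Under Assumption~\ref{asu}, Algorithm~\ref{alg} is settling, with a convergence time polynomial in $\bar N$ and $\log|\Omega|$. If at least one agent is locally initialized, then the equilibrium reached has size at most $C(\Phi+B)$, whatever the rest of the initial state.
\end{Thm}

We first construct a certificate that can be checked along a word $w=w_1\cdots w_N$ of attributes, and then place it on a spanning tree.

\subsection{A certificate for the mode}

For a positive integer $f$, take the complete binary tree of height $J=\lfloor\log f\rfloor$. Give the root the \emph{cap} $f$, and each node of height $j<J$ the cap $2^j$. The caps of any set of nodes, none of which is an ancestor of another, sum to at most $f$.

A \emph{snapshot} consists of an attribute $o$, integers $f$ and $\nu$, a leaf of this tree, and data for each node $v$ on the path from the root to that leaf. The data are a map $\pi_v:\Omega\to\{0,1,\dots,h_v\}$, called a \emph{filter}, and $h_v$ counters. We write $\sigma\xrightarrow{a}\sigma'$ if $\sigma'$ can be obtained from $\sigma$ as follows.
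\begin{enumerate}
\item Move the leaf zero or more places to the right. Nodes that stay on the path keep their data. New nodes receive arbitrary filters and zero counters.
\item Find the highest node $v$ on the path with $\pi_v(a)\ne0$, and add one to its counter number $\pi_v(a)$. This node must exist, and the new value must not exceed its cap.
\item Add one to $\nu$ if $a=o$.
\end{enumerate}
A \emph{certificate} for $w$ is a sequence $\sigma_0\xrightarrow{w_1}\cdots\xrightarrow{w_N}\sigma_N$ such that $\nu$ and all counters vanish in $\sigma_0$, and $\nu=f$ in $\sigma_N$.

\begin{Lem}\label{lem:sound}
The attribute $o$ of any certificate is a mode of $w$.
\end{Lem}

\begin{IEEEproof}
Clearly $\mathcal F(o)=f$. A node never returns to the path after leaving it, so each visited node has a single filter. An occurrence of $a$ is counted at a node whose filter is nonzero at $a$, while the filters of its ancestors vanish at $a$. No such node is an ancestor of another, and each counts at most its cap of occurrences of $a$. Hence $\mathcal F(a)\le f$.
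\end{IEEEproof}

The filters are built from the hash functions of \cite{fks}.

\begin{Lem}\label{lem:filter}
Let $S\subseteq X\subseteq\Omega$, with $|S|=h\ge1$ and $|X|\le n$. There is a filter that maps $S$ bijectively to $\{1,\dots,h\}$, vanishes on $X\setminus S$, and is described by
\[
O\big(h\log(2n/h)+\log(2h)\log(2n\log|\Omega|)\big)
\]
bits.
\end{Lem}

\begin{IEEEproof}
The product of the positive differences of elements of $X$ is at most $|\Omega|^{n^2}$. By Chebyshev's bound, some prime $p=O(n^2\log|\Omega|)$ does not divide it. Consider $a\mapsto(za\bmod p)\bmod 4n$, with $z$ uniform in $\{1,\dots,p-1\}$. Distinct $a,a'\in X$ collide only if $z(a-a')\bmod p$ or $z(a'-a)\bmod p$ is a multiple of $4n$. This has probability at most $1/(2n)$. So for some $z$, at least half of $S$ collides with no other element of $X$.

Record $z$ and the hash values of these elements, and repeat with the rest of $S$. The filter returns the index of the first recorded value that its argument matches, and zero if there is none. There are at most $\log 2h$ repetitions. Repetition $s=0,1,\dots$ records at most $h2^{-s}$ values, whose successive differences take $O(h2^{-s}(s+\log(8n/h)))$ bits. Summation gives the bound.
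\end{IEEEproof}

\begin{Lem}\label{lem:complete}
Every word of length $N\le\bar N$ has a certificate whose snapshots take $O(\Phi+B)$ bits each.
\end{Lem}

\begin{IEEEproof}
Let $o$ be a mode and $f$ its frequency. We use a stopping rule of Calder\'on--Zygmund type. Each node $v$ receives an interval $I_v$ of positions, possibly empty, some of which are \emph{free}. The root receives all positions, all of them free.

Consider a node $v$ of height $j$. Call an attribute \emph{heavy} if it occupies more than $2^{j-1}$ free positions of $I_v$. Choose $\pi_v$ by Lemma~\ref{lem:filter}, where $S$ is the set of heavy attributes and $X$ is the set of attributes at free positions. If $S$ is empty, the filter is zero and is not stored. The positions of heavy attributes now cease to be free. Give a free position with attribute $a$ the weight
\[
\min\{j+1,\ 1+\lceil\log\mathcal F(a)\rceil\}.
\]
If $j>0$, cut $I_v$ into two intervals whose remaining free weights differ by at most $j+1$, and pass them to the children in order.

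At a leaf every free attribute is heavy. Each position is therefore counted at the node where it ceases to be free. A counter below the root serves a single attribute that was not heavy at the parent, so all caps are respected. This defines a certificate.

Fix a path from the root to a leaf. At its node of height $j$, let $h_j$ be the number of heavy attributes, and let $2^j\psi_j$ be the free weight before they are removed. Then $\psi_J\le 2f\Phi/2^J\le4\Phi$. Each position of a heavy attribute has weight $j+1$, and weights do not increase down the tree. Hence, for $j\ge1$,
\[
\psi_{j-1}\le\psi_j-\tfrac12(j+1)h_j+(j+1)2^{-j}.
\]
Since $h_0\le\psi_0$, $\sum_{j\ge1}(j+1)2^{-j}=3$ and $\Phi\ge1$, we obtain
\begin{equation}\label{eq:budget}
\psi_j\le7\Phi,\qquad\sum_j(j+1)h_j\le14\Phi .
\end{equation}

By \eqref{eq:budget}, the counters and the heights of the stored nodes take $O(\Phi)$ bits. At height $j$ there are $n\le7\Phi2^j$ free positions, and $\log x\le x$ gives
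\[
h_j\log(2n/h_j)\le 2jh_j+14\Phi2^{-j}.
\]
These terms sum to $O(\Phi)$. Finally, $\log 2h_j\le h_j$, and at most $\sqrt{28\Phi}$ of the $h_j$ are nonzero. The second terms in Lemma~\ref{lem:filter} thus sum to
\[
O\big(\Phi+\sqrt\Phi\,\log(2\Phi)\log(2\Phi\log|\Omega|)\big)=O(\Phi+\log|\Omega|).
\]
The other entries of a snapshot take $O(B)$ bits.
\end{IEEEproof}

\subsection{The algorithm}

Given a rooted spanning tree, order the children of each agent by identifier and read the attributes in preorder. Agent $i$ holds three snapshots $\sigma_i^{\rm in}$, $\sigma_i$, $\sigma_i^{\rm out}$. If its children are $j_1<\dots<j_q$, its \emph{local test} consists of $\sigma_i^{\rm in}\xrightarrow{a_i}\sigma_i$ and
\[
\sigma_i=\sigma_{j_1}^{\rm in},\quad
\sigma_{j_s}^{\rm out}=\sigma_{j_{s+1}}^{\rm in}\ (s<q),\quad
\sigma_{j_q}^{\rm out}=\sigma_i^{\rm out}.
\]
For $q=0$ the equalities are replaced by $\sigma_i=\sigma_i^{\rm out}$. The root also tests the initial and final conditions of a certificate. A malformed snapshot fails the test. If all tests pass, the snapshots form a certificate.

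The snapshots of Lemma~\ref{lem:complete} are written by a \emph{builder}, which assumes a fixed tree and a simultaneous clean start. It computes the preorder positions from subtree sizes and then works by polls. In a poll the root broadcasts $O(B)$ bits and receives the sum of one $O(B)$-bit integer from each agent, in $O(\bar N)$ rounds. Each agent remembers the frequency of its attribute, its current node $v$ and a few flags. Frequencies, heavy attributes, cutting points and counter values are each found by $O(N)$ polls. The numbers $p$ and $z$ of Lemma~\ref{lem:filter} are found by trying all candidates, at $O(N)$ polls per candidate. Snapshots are delivered one number at a time. Apart from the snapshots, the builder thus needs $O(B)$ bits of work space per agent. Its running time has a bound $T_0$ polynomial in $\bar N$ and $\log|\Omega|$.

Algorithm~\ref{alg} combines these parts by the standard method of local checking and restarting \cite{awerbuch,blin}. Put $T_1=T_0+4\bar N$ and $T_2=T_1+5\bar N$. Agent $i$ also holds a root identifier $r_i$, a depth $d_i<\bar N$, a parent pointer, an alarm bit, a clock $\theta_i\le T_1$ and a timer $u_i\le T_2$.

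\begin{algorithm}
\caption{One round at agent $i$}\label{alg}
\begin{enumerate}
\item Set $(r_i,d_i)$ to the lexicographic minimum of $(i,0)$ and the pairs $(r_j,d_j+1)$ with $j\in\mathcal N_i$, $d_j<\bar N-1$. The parent is the least minimizing neighbor, if any.
\item Set the alarm bit to one exactly when $u_i>0$, or the local test fails, or a child's alarm bit is one. Set $u_i\leftarrow\max\{u_i-1,0\}$.
\item If $i$ has a parent, copy the parent's clock. Otherwise set $\theta_i\leftarrow0$ if $\theta_i=T_1$ and the alarm bit is one, and $\theta_i\leftarrow\min\{\theta_i+1,T_1\}$ if not.
\item If $\theta_i+d_i=\bar N$, erase the snapshots and the work space. If $\bar N<\theta_i+d_i\le\bar N+T_0$, run one round of the builder.
\item Output the attribute $o$ of $\sigma_i$.
\end{enumerate}
All steps read the values held at the start of the round.
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
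By induction, a pair $(r_i,d_i)$ with $d_i<t$ at time $t$ is witnessed by a walk of length $d_i$ from agent $r_i$ to $i$. All pairs are therefore genuine from time $\bar N$ on. From time $2\bar N$ on, the pointers form a fixed breadth-first tree rooted at the least identifier.

Call $t\ge2\bar N$ a \emph{restart} if the root's clock is zero at time $t$. Then $\theta_i+d_i=s$ at time $t+s$, for all $i$ and $\bar N\le s\le T_1$. So all agents erase together and run the builder to completion. If the timers have expired at time $t$, the alarms clear before the root's clock reaches $T_1$, and an equilibrium is reached by time $t+T_1+\bar N$.

All timers have expired at time $T_2$. Suppose that no restart occurs in the following $T_1+3\bar N$ rounds. Then all clocks reach $T_1$, the snapshots freeze, and the alarm bits become constant. The root's bit must be zero, so all tests pass. In either case, an equilibrium that passes all tests is reached by time $T_2+2T_1+4\bar N$. Its output is correct by Lemma~\ref{lem:sound}.

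If some timer starts at $T_2$, the root's alarm bit is one throughout $[3\bar N,T_2]$, and a restart occurs. The final snapshots are those built after the last restart, so Lemma~\ref{lem:complete} bounds their size. The other registers take $O(B)$ bits.
\end{IEEEproof}

\begin{Rem}
Without the timer, the network might keep a valid but needlessly long certificate from its past. If large temporary memory is acceptable, the builder can instead collect the input at the root, distribute the snapshots and erase everything else. The convergence time is then $O(\bar N)$, with the same size at equilibrium.
\end{Rem}

\section{Lower bound considering all frequencies}\label{sec:lower}

\begin{Thm}\label{thm:lower}
Take any settling algorithm, and any profile with at most $|\Omega|$ entries and sum $N\le\bar N$. On the path $1,\dots,N$ there is an assignment with this profile for which every equilibrium has size at least $c\Phi-C\log2N$.
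\end{Thm}

\begin{Rem}
The usual argument across a single cut cannot prove this. Suppose every rival of the mode has frequency at most $f/2$. Each side of a cut can check this bound on its own part, so $O(B)$ bits across the cut suffice. The proof must use many cuts together.
\end{Rem}

\subsection{From equilibria to monotone chains}

Let $A$ be a finite alphabet, $\mathcal P\subset\mathbb R^A$ a finite set, and $e_a$ the unit vector of the letter $a$. A \emph{chain} $p_0,\dots,p_N\in\mathcal P$ \emph{carries} the word $w$ if $p_s\ge p_{s-1}+e_{w_s}$, coordinatewise, for all $s$. Its \emph{increase} is $\Delta=p_N-p_0$.

\begin{Thm}\label{thm:chain}
Let $g_1,\dots,g_r$ be positive integers, none exceeding $f$. Suppose that every word over $\{1,\dots,r\}$ whose frequencies are a permutation of $g_1,\dots,g_r$ is carried by a chain in $\mathcal P\subset[0,f]^r$. Then
\begin{equation}\label{eq:chain}
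\ln|\mathcal P|\ge\frac cf\sum_{s=1}^r g_s\log 2g_s .
\end{equation}
\end{Thm}

We prove this in Section~\ref{sec:hard}. The reduction to it labels vertices by extreme counts, as in \cite{ajtai,wang}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let the profile have $r$ entries, and use the attributes $1,\dots,r$. For every assignment $w$ with this profile, fix an equilibrium of least size. Let $\mu$ be the largest of these sizes. For $0\le s\le N$ define
\[
v_s(w)=(s,\ x_s,\ x_{s+1},\ o,\ \nu_s).
\]
Here $x$ is the chosen equilibrium, $x_0$ and $x_{N+1}$ are a dummy symbol, $o$ is the common output, and $\nu_s$ counts the occurrences of $o$ in $w_1\cdots w_s$. Form the directed graph with an edge $v_{s-1}(w)\to v_s(w)$, labeled $w_s$, for every $w$ and $s$. It has at most $(N+1)^34^{\mu+1}$ vertices.

Consider any directed path from layer $0$ to layer $N$. Its labels define an assignment and its vertices define states. Every agent has the attribute, state and neighboring states that it had in one of the chosen equilibria. The states therefore form an equilibrium, with a common output $o$. The last coordinate shows that $o$ occurs exactly $f$ times. By Definition~\ref{def:settle}, $o$ is a mode, so no label occurs more than $f$ times.

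Let $p_a(v)$ be the largest number of labels $a$ on a directed path from layer $0$ to $v$. Every vertex continues to layer $N$, so $p(v)\in[0,f]^r$. An edge $u\to v$ labeled $a$ has $p(v)\ge p(u)+e_a$. Theorem~\ref{thm:chain} applies to the set of all $p(v)$, and gives $(\mu+1)\ln4+3\ln(N+1)\ge c\Phi$.
\end{IEEEproof}

The proof uses only that equilibria exist, are correct, and are defined by local conditions. It therefore carries over to continuous time.

\begin{Cor}\label{cor}
On the path, consider a protocol
\[
\dot x_i=\varphi_i(a_i,x_i,x_{i-1}+\epsilon_i^-,x_{i+1}+\epsilon_i^+),\qquad x_i\in[0,R]^d,
\]
with constant measurement errors $\epsilon_i^\pm$. Suppose that, without errors, each assignment with a given profile has an equilibrium. Suppose also that, for all assignments and all errors with $\|\epsilon_i^\pm\|_\infty\le\varepsilon$, all agents output the same mode at every equilibrium. Then
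\[
d\log(1+R/\varepsilon)\ge c\Phi-C\log2N .
\]
\end{Cor}

\begin{IEEEproof}
In $v_s(w)$, replace each state by its cell in a grid of side $\varepsilon$. There are at most $(1+R/\varepsilon)^d$ cells. Given a directed path through all layers, give agent $s$ its state in an equilibrium that produced the $s$-th edge. Its neighbors are within $\varepsilon$ of their states in that equilibrium. We obtain an equilibrium with admissible errors, and the rest of the proof is unchanged.
\end{IEEEproof}

\begin{Rem}
If $|\Omega|\le N^{1-\alpha}$ and $R/\varepsilon\le N^\beta$, with $0<\alpha<1\le\beta$, then $d\ge(c\alpha N/f-C)/\beta$. For fixed $\alpha$ and $\beta$, no such protocol can improve on the order $K$ of the second algorithm of \cite{huang}, on any profile. We do not assert that the sign-coupled protocol of \cite{huang} itself tolerates these errors.
\end{Rem}

\begin{Rem}
The same labeling applies to nondeterministic one-pass branching programs. Suppose such a program accepts all words in which each of $k$ letters occurs $g$ times, and rejects those of that length in which some letter occurs more than $\lambda g$ times, where $\lambda\ge1$. Then it has at least $(2g)^{ck/\lambda}$ vertices. For deterministic approximate counting with error about $g/3$, Wang \cite{wang} obtains the sharp exponent.
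\end{Rem}

\subsection{Construction of hard words}\label{sec:hard}

We regard a chain as a coordinatewise nondecreasing path $P(t)$. For an interval $I=[s,t]$, define its slopes and truncated slopes by
\[
U_a(I)=\frac{P_a(t)-P_a(s)}{t-s},\qquad V_a(I)=\min\{1,U_a(I)\}.
\]
By concavity, the mean of $V_a$ over equal parts of $I$ is at most $V_a(I)$.

Each letter will be confined to a random set of times, on which its truncated slope has to be one. The next lemma says that a path in a small set cannot follow many such random sets at once.

\begin{Lem}\label{lem:half}
Let $0<\eta\le1/2$ and let $L\ge1$ be an integer. Cut $[0,1]$ into $2^L$ equal cells. There is a random union $E$ of exactly half of the cells with the following property. Let $E_1,\dots,E_k$ be independent copies of $E$, and let $\mathcal P\subset\mathbb R^k$ be a fixed set with $\ln|\mathcal P|\le m$. Let $P:[0,1]\to\mathcal P$ be a random nondecreasing path with finitely many outcomes, which may depend on $E_1,\dots,E_k$ in any way. Then
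\begin{equation}\label{eq:half}
\E\sum_{a=1}^k\Big(\avg_{I\subseteq E_a}V_a(I)-V_a([0,1])\Big)
\le C\Big(\eta k+\frac{m}{\eta^{12}L}\Big),
\end{equation}
where the average is over cells.
\end{Lem}

The proof is given in the Appendix. The division by $L$ in \eqref{eq:half} is the source of the logarithm in \eqref{eq:Phi}. We now iterate the lemma.

\begin{Lem}\label{lem:word}
There is an absolute constant $c_1>0$ with the following property. Let $g_a$, $a\in A$, be integers with $1\le G\le g_a\le b$ and sum $N_A>0$. Let $\mathcal P\subset\mathbb R^A$ satisfy
\[
\ln|\mathcal P|\le c_1N_A\log(2G)/b .
\]
Then there is a word with $g_a$ copies of each $a$ such that every chain in $\mathcal P$ carrying it satisfies
\begin{equation}\label{eq:word}
\sum_{a:\,\Delta_a>b}g_a\ge N_A/4 .
\end{equation}
\end{Lem}

\begin{IEEEproof}
Suppose not, and fix for each such word a chain that carries it and violates \eqref{eq:word}. Put $m=\ln|\mathcal P|$. Round $g_a$ down to a power of two $g_a'$, and let $N'=\sum_ag'_a\ge N_A/2$. Let $T$ be the power of two in $[8b,16b)$, and put $\ell=\lfloor\log G\rfloor$ and $i^*=\log T-\ell$. Then $g_a'=2^{-i_a}T$ with $3\le i_a\le i^*$. The numbers $L_i=1+\lfloor\ell/(2i^2)\rfloor$ satisfy
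\begin{equation}\label{eq:Li}
L_i\ge\frac{\log2G}{4i^2},\qquad\sum_{i=1}^{i^*}L_i\le\log T .
\end{equation}
Let $\eta_i=\eta_0/i^2$, with $\eta_0\le1/2$ to be chosen.

Start with the single cell $[0,T]$, occupied by all letters, and perform the stages $i=i^*,\dots,1$. In stage $i$ every cell is cut into $2^{L_i}$ equal cells. A letter with $i_a<i$ continues to occupy all cells. A letter with $i_a\ge i$ keeps a random half of each cell that it occupied. These halves are drawn independently from Lemma~\ref{lem:half}, with parameters $\eta_i$ and $L_i$.

By \eqref{eq:Li}, the final cells have integer endpoints. Letter $a$ finally occupies a set of length $g'_a$. For $t=1,\dots,T$, write down the group of letters that occupy $[t-1,t]$. Then append the missing $g_a-g'_a$ copies of each letter. Let $P(t)$ be the point that the chain fixed for this random word reaches after $\lfloor t\rfloor$ groups.

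Between stages, consider
\[
\Psi=\sum_a g'_a\avg_{I\text{ occupied by }a}V_a(I),
\]
always computed from this same path $P$. At the end every occupied cell has $U_a(I)\ge1$, so $\Psi=N'$. At the start, since \eqref{eq:word} fails and $b\le T/8$,
\[
\Psi\le N'/8+N_A/4\le5N'/8 .
\]

Condition on the stages before stage $i$. By concavity, letters with $i_a<i$ do not increase $\Psi$ in stage $i$. Each other letter occupies length $2^ig'_a$, so each of its cells $I$ has weight $2^{-i}|I|$ in $\Psi$. Apply Lemma~\ref{lem:half} in every cell to the coordinates that are halved there, rescaling time and $\mathcal P$ by the same factor. The expected increase of $\Psi$ is at most
\[
C\eta_iN'+\frac{C2^{-i}Tm}{\eta_i^{12}L_i}
\le CN'\Big(\frac{\eta_0}{i^2}+\frac{c_1\,i^{26}2^{-i}}{\eta_0^{12}}\Big).
\]
Choose first $\eta_0$ and then $c_1$ so that the sum over all $i\ge1$ is at most $N'/4$. Then $N'\le7N'/8$, a contradiction.
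\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:chain}]
Let $m=\ln|\mathcal P|$, which is positive. We divide the entries $g_s$ into three kinds, and show that each kind contributes at most $Cfm$ to $\sum_sg_s\log2g_s$.

First take the entries $g_s\ge\sqrt f$, if there are any, and give them fixed letters. A word with these frequencies is a prefix of a full word. It is thus carried in the projection of $\mathcal P$, with no increase above $f$. So the hypothesis of Lemma~\ref{lem:word} fails for $G=\sqrt f$ and $b=f$. Since $\log2g_s\le2\log(2\sqrt f)$, these entries contribute at most $2fm/c_1$.

Group the remaining entries into classes $2^j\le g_s<2^{j+1}$, of sizes $k_j$. Class $j$ contributes at most $4(j+1)2^jk_j$. Call it \emph{small} if $k_j\le C_1m$, where $C_1=\max\{3,2/c_1\}$, and \emph{large} otherwise. Nonempty classes have $4^j\le f$, and $j+1\le2^j$. Hence the small classes contribute at most $6C_1fm$.

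For a large class put
\[
b_j=c_1(j+1)2^jk_j/m\ge2^{j+1}.
\]
Assign the $r$ letters to the $r$ entries by a uniformly random bijection, and let $A_j$ be the set of letters of class $j$. For every outcome, Lemma~\ref{lem:word} with $G=2^j$ gives a word $W_j$ on $A_j$. Along any chain carrying $W_j$, at least $k_j/8$ coordinates in $A_j$ increase by more than $b_j$.

We show that, with probability at least $1/2$, a constant fraction of all $r$ coordinates must then do the same. There are at most $e^{2m}\le2^{k_j}$ sets of the form
\[
S=\{a:\ p'_a-p_a>b_j\},\qquad p,p'\in\mathcal P,
\]
and they do not depend on the bijection. If $|S|\le2^{-24}r$, then
\[
\Pr\big[|A_j\cap S|\ge k_j/8\big]\le2^{k_j}(2^{-24})^{k_j/8}=4^{-k_j}.
\]
With probability at least $1/2$ this happens for no such $S$, in which case we call the class \emph{good}. Along any chain that carries the word of a good class, $\sum_{a=1}^r\Delta_a\ge2^{-24}rb_j$.

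Fix a bijection for which the good classes account for at least half of the sum of the $b_j$. Concatenate the words $W_j$ and append the remaining letters. Some chain in $[0,f]^r$ carries the result, so $rf\ge2^{-25}r\sum_jb_j$. By the definition of $b_j$, the large classes contribute at most $Cfm$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

Table~\ref{tab} evaluates $\Phi$ for four profiles. When $\bar N$ and $|\Omega|$ are polynomial in $N$, the additive terms are negligible in the last three rows, and Theorems~\ref{thm:upper} and \ref{thm:lower} agree up to a constant factor.

\begin{table}[h]
\centering
\caption{Orders of magnitude for four profiles}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Profile & $N/f$ & $\Phi$\\
\hline
$K$ equal frequencies & $K$ & $K\log(2N/K)$\\
$f=\sqrt N$, all others $1$ & $\sqrt N$ & $\sqrt N$\\
$f=\sqrt N$, all others $N^{1/4}$ & $\sqrt N$ & $\sqrt N\log N$\\
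Zipf law $\lfloor f/s\rfloor$, $s\le f$ & $\log N$ & $\log^2N$\\
\hline
\end{tabular}
\end{table}

In the second row, Algorithm~\ref{alg} stores a constant number of bits for each of the $2K+1$ real variables used in \cite{huang}. No settling algorithm does better in order, although the mode is the only repeated attribute and the parameter $F_2/f^2$ of \cite{kuhn} is at most two. In the third row the mode still leads by the factor $N^{1/4}$. Yet the instance needs the same order of memory as a tie among $\sqrt N$ attributes.

\section{Conclusion}\label{sec:con}

For settling algorithms, the memory needed to hold a mode consensus has order $(N/f)(\log2N-H)$ on every frequency profile, up to an additive logarithmic term. One algorithm attains this order on all connected graphs after a local initialization, and no algorithm improves on it for the worst assignment on a path.

The constants in the lower bound are very far from sharp, so it is of asymptotic interest only. It remains to find the right bound on well-connected graphs, and to decide whether a protocol based on blended dynamics can reach the memory of Theorem~\ref{thm:upper}.

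\appendix

This appendix proves Lemma~\ref{lem:half}. The idea is that the entropy of $P(t)$ is shared among about $L$ scales, so that at a typical scale the path knows little about the random choices made there. Sharing entropy among scales is the principle of the local entropy averages of \cite{hochman}.

Below, $\Ent$ denotes entropy in nats. For $\tau\in[0,1)$, let $\mathcal D_j^\tau$ be the partition of $[\tau,\tau+1]$ into $2^j$ equal intervals. Let $\chi_I$ equal $1$ on the left half $I^-$ of $I$, $-1$ on its right half $I^+$, and $0$ elsewhere in the period. Step functions are extended with period one, and integrals and norms are taken over a period.

For a function $F$ of intervals, put $\partial F(I)=(F(I^-)-F(I^+))/2$. The step functions with values $F(I)$ and $\partial F(I)$ on $I\in\mathcal D_j^\tau$ are denoted by $F_j$ and $\partial F_j$. For a step function $M$, the symbol $M(I)$ denotes its mean on $I$.

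Three elementary facts are needed. The first is due to Russo and Zou \cite{russo}.

\begin{Lem}\label{lem:facts}
\begin{enumerate}
\item If $\E e^{\lambda X_y}\le e^{\lambda^2v/2}$ for all $y$ and $\lambda>0$, then $\E X_Y\le\sqrt{2v\Ent(Y)}$ for every discrete random index $Y$.
\item An integer random variable $Z$ satisfies $\Ent(Z)\le\lambda\E\sqrt{|Z|}+4/\lambda^2$ for all $\lambda>0$.
\item Let $u=\sum_{I\in\mathcal D_i^{\sigma}}\alpha_I\chi_I$ with $|\alpha_I|\le1$. As $J$ ranges over $\mathcal D_j^\tau$, the integral $\int u\chi_J$ has modulus at most $2^{1-\max(i,j)}$, and it is nonzero for at most $2^{1+\min(i,j)}$ intervals.
\end{enumerate}
\end{Lem}

\begin{IEEEproof}
1) Let $q$ be the law of $Y$. Jensen's inequality gives $\lambda\E X_Y-\Ent(Y)\le\ln\sum_yq(y)\E e^{\lambda X_y}\le\lambda^2v/2$. Now optimize $\lambda$.

2) Use Gibbs' inequality and $\sum_ze^{-\lambda\sqrt{|z|}}\le1+4/\lambda^2$.

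3) The function $u$ is bounded by one and has at most $2^{i+1}$ jumps per period. Its integral over any interval has modulus at most $2^{-i}$. Both claims follow.
\end{IEEEproof}

Suppose first that $L<6\eta^{-2}$. Let $E_a$ be the left or the right half of $[0,1]$, according to a fair sign $\xi_a$. By concavity, the summand in \eqref{eq:half} is at most $\xi_a\partial V_a([0,1])$. The coefficients are bounded by $1/2$ and are determined by $P(0)$, $P(1/2)$ and $P(1)$. Part 1) of Lemma~\ref{lem:facts} bounds the expectation by $\sqrt{3km/2}\le\eta k+m/\eta$, which suffices.

From now on $L\ge6\eta^{-2}$. Put $n=\lfloor L/3\rfloor$, so that $n\ge\eta^{-2}$ and $n\ge L/4$.

\smallskip
\emph{Step 1: the random set.}
Let $\delta=1/\lfloor\eta\sqrt n\rfloor\le2/(\eta\sqrt n)$, and let the $\xi_I$ be independent fair signs. Define $M^{(0)}=1$ and
\[
M^{(i+1)}=M^{(i)}+\delta\sum_I\xi_I\chi_I ,
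\]
where the sum is over the $I\in\mathcal D_i^0$ on which $0<M^{(i)}<2$. Put $M=M^{(n)}$.

For fixed signs and uniform $t$, the sequence $M^{(i)}(t)$ is a symmetric random walk absorbed at $0$ and $2$. Its mean absorption time is $\delta^{-2}\le\eta^2n$. Hence $M\in\{0,2\}$ outside a set of measure at most $\eta^2$. Let $E$ consist of the intervals of $\mathcal D_n^0$ on which $M>1$, and the left halves of those on which $M=1$. By symmetry $E$ has measure $1/2$, and
\begin{equation}\label{eq:ME}
\|2\cdot\mathbf 1_E-M\|_1\le\eta^2 .
\end{equation}

Part 3) of Lemma~\ref{lem:facts} has two consequences, valid for every $\tau$. First, applied to each $M^{(i+1)}-M^{(i)}$, it gives
\begin{equation}\label{eq:L4}
\|\partial M_j\|_4\le C\delta\sum_i2^{-|i-j|/4}\le C\delta .
\end{equation}
Second, let $u=\sum_{J\in\mathcal D_j^\tau}\alpha_J\chi_J$ be deterministic, with $|\alpha_J|\le\kappa$. Then
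\[
\sum_i\sum_{I\in\mathcal D_i^0}\Big(\int u\chi_I\Big)^2\le C\kappa^22^{-j}.
\]
Since $\int u=0$, revealing the signs level by level yields
\begin{equation}\label{eq:subg}
\E\exp\Big(\lambda\int Mu\Big)\le\exp\big(C\lambda^2\delta^2\kappa^22^{-j}\big).
\end{equation}
We attach such a function $M_a$ to each $E_a$, drawing it from the conditional law of $M$ given $E=E_a$. The $M_a$ are independent.

\smallskip
\emph{Step 2: bounds on the slopes.}
If $U_a([0,1])>1$, the summand in \eqref{eq:half} is at most zero. Replacing $P_a$ by zero in that event does not decrease it. We may thus assume $U_a([0,1])\le1$ for all $a$. Extend $P$ to $[0,2]$ by $P(t+1)=P(t)+P(1)-P(0)$. For each fixed $t$, the vector $P(t)$ is now a function of three points of $\mathcal P$, so
\begin{equation}\label{eq:3m}
\Ent(P(t))\le3m .
\end{equation}

Fix $a$ and $\tau$, and omit the index $a$. By concavity, $\|1-V_{j+1}\|_2^2\ge\|1-V_j\|_2^2+\|\partial V_j\|_2^2$. Therefore
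\begin{equation}\label{eq:energy}
\sum_j\|\partial V_j\|_2^2\le1 .
\end{equation}
Next, for $x>0$ and $|y|\le x$,
\[
\tfrac12\big(\sqrt{x+y}+\sqrt{x-y}\big)\le\sqrt x-\tfrac18y^2x^{-3/2}.
\]
Hence $\sum_j\int(\partial U_j)^2U_j^{-3/2}\le8$, where the integrand is taken as zero if $U_j=0$. Since $\int\sqrt{U_j}\le1$, H\"older's inequality gives
\begin{equation}\label{eq:root}
\sum_{j<2n}\int\sqrt{|\partial U_j|}
\le\sum_{j<2n}\bigg(\int\frac{(\partial U_j)^2}{U_j^{3/2}}\bigg)^{1/4}\le Cn^{3/4}.
\end{equation}

\smallskip
\emph{Step 3: decomposition by scales.}
Let $\widetilde V$ be the step function with value $V(I)$ on $I\in\mathcal D_L^0$. The function $M$ is constant on all but at most $2^n$ intervals $J\in\mathcal D_{2n}^\tau$. Every $J\in\mathcal D_{2n}^\tau$ satisfies $\int_J\widetilde V\le|J|V(J)+2^{1-L}$. Together with \eqref{eq:ME}, this gives
\[
\avg_{I\subseteq E}V(I)\le\int M\widetilde V+\eta^2\le\int MV_{2n}+6\cdot2^{-n}+\eta^2 .
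\]
Concavity and $M\ge0$ imply
\[
\int MV_{j+1}\le\int MV_j+\int\partial M_j\,\partial V_j .
\]
Also $\int MV_0=V([0,1])$. So, for every $\tau$, the summand in \eqref{eq:half} is at most
\begin{equation}\label{eq:gain}
C\eta+\sum_{j<2n}\int\partial M_j\,\partial V_j .
\end{equation}

\smallskip
\emph{Step 4: quantization.}
Set
\[
\rho=\frac{\eta^2}{\sqrt n},\qquad\kappa=\frac{\eta^{-4}}{\sqrt n},\qquad\omega=\lceil38\log(1/\eta)\rceil,
\]
and $\rho_j=2^{-j}\rho$ for all integers $j$. Draw $\tau$ uniformly from $[0,1)$ and $\zeta$ uniformly from $[0,\rho_{-\omega})$, independently of each other and of everything else. Define, coordinatewise,
\[
Q_j(t)=\lfloor(P(t)+\zeta)/\rho_j\rfloor .
\]
Note that $Q_j(t)$ determines $Q_{j-1}(t)$. Let $\Gamma_j$ be the set of the $2^j+1$ endpoints of $\mathcal D_j^\tau$, and put
\[
Y_j=(Q_j(t))_{t\in\Gamma_j},\qquad y_j=2^{-j}\Ent(Y_j\mid\tau,\zeta).
\]

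The array $Y_{j+1}$ determines an estimate of each $\partial V_a(I)$, $I\in\mathcal D_j^\tau$, with error at most $\rho$. Truncate it to $[-\kappa,\kappa]$ and call the result $\alpha_a(I)$. Then
\[
|\partial V_a(I)-\alpha_a(I)|\le\rho+\kappa^{-1/2}|\partial V_a(I)|^{3/2}.
\]
By H\"older's inequality, \eqref{eq:L4} and \eqref{eq:energy}, replacing $\partial V$ by $\alpha$ changes \eqref{eq:gain} by at most
\begin{multline*}
C\delta\sum_{j<2n}\big(\rho+\kappa^{-1/2}\|\partial V_j\|_2^{3/2}\big)\\
\le C\delta\big(n\rho+\kappa^{-1/2}n^{1/4}\big)\le C\eta .
\end{multline*}

After this replacement, the term of level $j$, summed over $a$, equals $\sum_a\int M_a\sum_I\alpha_a(I)\chi_I$. Condition on $\tau$ and $\zeta$. For deterministic coefficients, \eqref{eq:subg} and independence show that this sum satisfies the hypothesis of part 1) of Lemma~\ref{lem:facts} with $v=Ck\delta^2\kappa^22^{-j}$. Taking $Y_{j+1}$ as the random index, and then averaging over $\tau$ and $\zeta$, bounds its expectation by $C\delta\kappa\sqrt{ky_{j+1}}$. Since $\delta\kappa\le2\eta^{-5}/n$, the left side of \eqref{eq:half} is at most
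\begin{equation}\label{eq:reduce}
C\eta k+C\eta^{-5}\bigg(\frac kn\sum_{j=1}^{2n}y_j\bigg)^{1/2}.
\end{equation}

\smallskip
\emph{Step 5: the entropy of the quantized path.}
We claim that
\begin{equation}\label{eq:ent}
\sum_{j=1}^{2n}y_j\le C(\eta^{12}kn+\omega m).
\end{equation}
To pass from $Y_{j-1}$ to $Y_j$, we first reveal the coarse values $Q_{j-\omega}(t)$, $t\in\Gamma_j$, and then the fine values $Q_j(t)$.

For $t\in\Gamma_{j-1}$ the coarse value is already known. Any other $t\in\Gamma_j$ is the midpoint of some $I\in\mathcal D_{j-1}^\tau$. Linear interpolation from $Y_{j-1}$ predicts $P_a(t)+\zeta$ with error at most
\[
\epsilon=\rho_{j-1}+2^{-j}|\partial U_a(I)| .
\]
Divide the prediction by $\rho_{j-\omega}$ and round down. Let $Z$ be the difference between the result and the $a$-th coordinate of $Q_{j-\omega}(t)$. Then $|Z|$ is at most the number of multiples of $\rho_{j-\omega}$ within distance $\epsilon$ of $P_a(t)+\zeta$. As $\epsilon$ does not depend on $\zeta$,
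\[
\E\big[|Z|\,\big|\,P,\tau\big]\le\frac{2\epsilon}{\rho_{j-\omega}}
\le2\eta^{38}\Big(2+\frac{|\partial U_a(I)|}{\rho}\Big).
\]
Jensen's inequality and part 2) of Lemma~\ref{lem:facts}, with $\lambda=\eta^{-6}$, give
\[
\Ent(Z)\le C\eta^{12}\Big(1+n^{1/4}\,\E\sqrt{|\partial U_a(I)|}\Big).
\]

The fine value at a fixed $t$ costs at most
\[
D_j(t)=\Ent(Q_j(t)\mid\zeta)-\Ent(Q_{j-\omega}(t)\mid\zeta).
\]
These nonnegative quantities telescope, so $\sum_{j=1}^{2n}D_j(t)\le3\omega m$ by \eqref{eq:3m}. Because of the random shift $\tau$, each point of $\Gamma_j$ is uniform on a unit subinterval of $[0,2]$ and independent of $(P,\zeta)$. The chain rule therefore yields
\begin{multline*}
y_j\le\tfrac12y_{j-1}+2\int_0^2D_j(t)\,dt\\
+C\eta^{12}\sum_a\Big(1+n^{1/4}\,\E\int\sqrt{|\partial U_{a,j-1}|}\Big).
\end{multline*}
Sum over $1\le j\le2n$, and use \eqref{eq:root} and $y_0\le6m$. This proves \eqref{eq:ent}.

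\smallskip
By \eqref{eq:ent}, the bound \eqref{eq:reduce} is at most
\[
C\eta k+C\eta^{-5}\sqrt{k\omega m/n}\le C\eta k+C\eta^{-11}\omega m/n .
\]
Since $\omega\le C/\eta$ and $n\ge L/4$, this gives \eqref{eq:half} and completes the proof of Lemma~\ref{lem:half}.

\end{document}
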